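# Minimax Estimation of Average Counterfactual Choice Probabilities in Dynamic Logit Models with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast the number $S$ of exogenous states can grow with the sample size $N$ when the target is an average counterfactual choice probability. The model has logit shocks, known payoffs, bounded switching costs, and the lagged choice as its only endogenous state. The exogenous state follows an unknown stationary Markov chain observed in a short panel. For the least favorable payoffs, the minimax root mean squared error is of order $\min\{1,\,N^{-1/2}+S/(N\log N)\}$. The upper bound is uniform in the discount factor and needs no mixing condition. If every state has probability at least $1/(3S)$, the threshold for root-$N$ estimation is $S$ of order $N/\log N$. Even in that class, averaging the solution of the sample-based Euler operator of Aguirregabiria and Magesan (2023) requires $S=O(\sqrt N)$. All the lower bounds hold in a model of market entry and exit.

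**Keywords:** Dynamic discrete choice; Euler equations; Counterfactuals; Minimax rates; Curse of dimensionality.

**JEL codes:** C13, C14, C25, C61.

## 1 Introduction

The conditional choice probability (CCP) methods of Hotz and Miller (1993) and Arcidiacono and Miller (2011) estimate a dynamic model without solving it. Counterfactual experiments still need a solution. Aguirregabiria and Magesan (2023), hereafter AM, obtain one by iterating on Euler equations (EE) in which sample frequencies replace the transition probabilities of the exogenous state. The cost of this *sample-based EE operator* depends on the sample and not on the state space, and AM recommend it when states far outnumber observations. Their Proposition 3 establishes root-$N$ consistency, but for a fixed state space. This leaves open how large the state space can be, for their estimator or for any other.

We answer this question for averages of counterfactual CCPs, such as the average entry probability that AM report. We work in their class of multi-armed bandit models, with logit shocks, known payoffs and bounded switching costs. The data are $N$ short stationary trajectories of an unrestricted chain on $S$ states. The table gives the conditions for good performance uniformly over payoffs and chains. A chain is *balanced* if every state has stationary probability at least $1/(3S)$.

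| | Consistency | Root-$N$ rate | Root-$N$ rate, balanced chains |
|---|---|---|---|
| Sample-based EE operator | only if $S=o(N)$ | only if $S=O(\sqrt N)$ | only if $S=O(\sqrt N)$ |
| Best estimator | iff $S=o(N\log N)$ | iff $S=O(\sqrt N\log N)$ | threshold of order $N/\log N$ |

Thus no estimator escapes the statistical curse of dimensionality. The best one is nevertheless consistent in some regimes where almost all states are missing from the sample. For balanced chains, it keeps the root-$N$ rate on a state space almost quadratically larger than the sample-based operator allows.

The term $S/(N\log N)$ is familiar from entropy estimation (Valiant and Valiant, 2011; Jiao, Venkat, Han, and Weissman, 2015; Wu and Yang, 2016). The closest result we know is by Zeng, Balakrishnan, Han, and Kennedy (2024). For average treatment effects with a discrete covariate, they prove a lower bound of the same order as ours and a plug-in upper bound that misses it by a logarithm. Our lower bounds use the moment matching method of this literature, including their device of varying one cell probability along a line. Our Chebyshev weights adapt those of Wu and Yang (2019), which Ma, Zhu, Jiao, and Wainwright (2022) brought to static policy evaluation. For dynamic discrete choice, van der Laan, Bibaut, and Kallus (2026) develop efficient inference with state and transition densities bounded above and away from zero.

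The main difficulty here is the upper bound. Entropies and treatment effects are sums of separate contributions from each state. A CCP solves a nonlinear fixed point problem that involves every row of the transition matrix, over an infinite horizon. We show that the Euler operator is locally a contraction in a much stronger norm, which measures the cost of writing a function as an expectation over finite trees of transitions. Each tree can then be estimated at the optimal rate. The resulting expansion is a counterpart of the theorem of Nacu and Peres (2005) on simulating analytic functions of a coin's bias. Trees of transitions also underlie the dimension-free algorithms of Kearns, Mansour, and Ng (2002), Grill et al. (2019), and Meunier, Reisinger, and Zhang (2025). Those algorithms can request new transitions from any state, which a panel does not allow.

Section 2 describes the model and the data. Section 3 states the results and outlines the estimators. Section 4 constructs the entry model behind the lower bounds, and Section 5 concludes. Appendix A contains the proofs.

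## 2 Model

### 2.1 Framework

Each period an agent chooses $a\in\{0,\dots,J\}$ and receives $\pi(a,y,z)+\varepsilon(a)$. Here $y$ is her previous choice, and the shocks $\varepsilon(a)$ are i.i.d. standard type I extreme value. The exogenous state $z$ lies in a set $\mathcal Z$ with $S$ elements and has transition matrix $F$. The discount factor is $\beta$. Throughout, switching costs are bounded by a constant $\Delta>0$:

$$|\pi(a,y,z)-\pi(a,y',z)|\le\Delta\qquad\text{for all }a,y,y',z. \tag{1}$$

Payoffs are otherwise unrestricted.

### 2.2 Euler equation representation

Let $k_{ya}(z)=e^{\pi(a,y,z)}/\sum_b e^{\pi(b,0,z)}$. The matrix $k(z)$ belongs to the set $\mathcal K$ of positive matrices with $\sum_ak_{0a}=1$ and $k_{ya}\le e^\Delta k_{y'a}$ for all $a,y,y'$. Let $\mathcal U=\{u\in\mathbb R^{J+1}:u_0=0\}$, with the span norm $|u|=\max_au_a-\min_au_a$. Define

$$G_y(k,u)=\log\frac{\sum_ak_{ya}e^{u_a}}{\sum_ak_{0a}e^{u_a}},\qquad \Lambda_{ya}(k,u)=\frac{k_{ya}e^{u_a}}{\sum_bk_{yb}e^{u_b}} .$$

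Write the value difference between $a$ and $0$ as $\pi(a,y,z)-\pi(0,y,z)+u_a(z)$. Then AM's Euler equation (13) becomes

$$u(z)=(\Gamma u)(z)\equiv\beta\sum_xF(z,x)\,G(k(x),u(x)), \tag{2}$$

and the CCPs are $P(a|y,z)=\Lambda_{ya}(k(z),u(z))$.

By (1), $|G|\le\Delta$ and $\Lambda_{ya}\ge e^{-2\Delta}\Lambda_{y'a}$. Any two rows of $\Lambda$ are therefore within total variation distance $\delta\equiv1-e^{-2\Delta}$. The derivative of $G$ in $u$ is $(G'h)_y=\sum_a(\Lambda_{ya}-\Lambda_{0a})h_a$, so $|G'h|\le\delta|h|$. Hence $\Gamma$ is a $\delta$-contraction in the norm $\max_z|u(z)|$, a span version of AM's contraction property. This holds for all $\beta\in[0,1]$. For $\beta=1$ we take (2) as the definition of the model.

### 2.3 Data and counterfactuals

As in AM, the researcher knows $\beta$ and the counterfactual payoffs $\pi$. She observes $N$ independent trajectories $(z_{i1},\dots,z_{iT})$, with $T\ge2$ fixed. The initial distribution $\mu$ satisfies $\mu F=\mu$, and both $\mu$ and $F$ are unknown. The target is

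$$\theta=\sum_z\mu(z)\,P(1|0,z).$$

**DEFINITION.** Given $(\pi,\beta)$, the minimax risk is $R=\inf_{\hat\theta}\sup_{(\mu,F)}[\mathbb E(\hat\theta-\theta)^2]^{1/2}$, where estimators may be randomized. The risk $R^b$ restricts the supremum to balanced chains, those with $\min_z\mu(z)\ge1/(3S)$. ∎

## 3 Minimax estimation of counterfactuals

An *entry model* has $J=1$, $\pi(0,y,z)=0$ and $\pi(1,y,z)=b(z)+\Delta y$. Thus $b(z)$ is an entrant's profit net of a constant entry cost $\Delta$. In the lower bounds, $b$ may depend on $N$ and $S$.

**PROPOSITION 1.** *(a) There is $C=C(J,\Delta)$ such that, for all $N\ge2$, all $S$, all $\beta\in[0,1]$ and all payoffs satisfying (1),*

$$R\le C\left(\frac1{\sqrt N}+\frac S{N\log N}\right).$$

*(b) Fix $\Delta>0$, $\beta\in(0,1]$ and $T$. There is $c>0$ such that, for all large $N$ and all $S\ge5$, some entry model has*

$$R\ge c\,\min\left\{1,\ \frac1{\sqrt N}+\frac S{N\log N}\right\}.$$

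*Proof:* See Appendices A.2 and A.4.

The chains that prove part (b) have very unequal state probabilities. Excluding rare states moves the root-$N$ threshold by a polynomial factor.

**PROPOSITION 2.** *(a) There are $c,C>0$, depending only on $(J,\Delta)$, such that $R^b\le C/\sqrt N$ whenever $N\ge2$ and $S\le cN/\log N$. This holds for all $\beta\in[0,1]$ and all payoffs satisfying (1).*

*(b) Fix $\Delta>0$, $\beta\in(0,1]$, $T$ and $\gamma\in(0,1/2)$. There is $C'$ such that, for all large $N$ and all $S\ge C'N/\log N$, some entry model has $R^b\ge N^{-\gamma}$.*

*Proof:* See Appendices A.3 and A.5.

Multiplying $S$ by a constant therefore takes the best attainable error from $N^{-1/2}$ to above $N^{-\gamma}$, for any prescribed $\gamma$.

For comparison, let $\tilde F$ be the frequency estimator based on the $N(T-1)$ observed transitions. Rows without observations may be filled with zeros or with any probability vector. Let $\tilde\mu$ be the empirical distribution of the origins of these transitions. The *sample-based EE estimator* $\tilde\theta$ solves (2) with $\tilde F$ and averages the resulting CCPs under $\tilde\mu$.

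**PROPOSITION 3.** *Fix $\Delta>0$, $\beta\in(0,1]$ and $T$. There is $c>0$ such that, for all large $N$ and all $S\ge5$, some entry model with a balanced chain has $\mathbb E\tilde\theta-\theta\ge c\min\{1,S/N\}$.*

*Proof:* See Appendix A.6.

### 3.1 Tree expansion of the Euler fixed point

A *tree of size $s$* has vertices $0,\dots,s$, and each $j\ge1$ has a parent $j^-<j$. Given $\xi_0$, draw $\xi_j$ from $F(\xi_{j^-},\cdot)$ for $j=1,\dots,s$ in turn, with fresh randomness each time. Call $\ell(z)=(k(z),\beta)$ the *label* of state $z$.

**PROPOSITION 4.** *Fix $J,\Delta,a,y$. There are $r>1$, trees of sizes $s_1,s_2,\dots$, and bounded functions $\varphi_i$ with $\sum_ir^{s_i}\|\varphi_i\|_\infty<\infty$, such that in every model of Section 2.1 and at every state,*

$$P(a|y,z)=\sum_i\mathbb E\left[\varphi_i(\ell(\xi_0),\dots,\ell(\xi_{s_i}))\mid\xi_0=z\right], \tag{3}$$

*where the $i$-th expectation uses the $i$-th tree.*

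*Proof:* See Appendix A.1.

The same trees and functions serve for every $\mathcal Z$, $F$, $\pi$ and $\beta$.

### 3.2 Estimation methods

Each term of (3) is linear in the transition matrix attached to each edge. The estimator of Proposition 1 assigns a separate subsample to each edge. It reweights rarely observed rows to compensate for the rows that are missing.

The estimator of Proposition 2 draws trees at random from (3) and grows them with unused transitions from the panel. Under the conditions of part (a), except with probability $O(N^{-1/3})$, it equals an average of order $N$ i.i.d. bounded variables with mean $\theta$.

Both proofs apply unchanged to $\sum_z\mu(z)\omega(z)P(a|y,z)$ for any $a,y$ and any known weight with $|\omega|\le1$.

## 4 A least favorable model of entry and exit

### 4.1 Design

In an entry model, put $v=b+u_1$ and $L(v)=e^v/(1+e^v)$. Equation (2) reads

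$$v=b+\beta Fg(v),\qquad g(v)=\log\frac{1+e^{v+\Delta}}{1+e^v},\qquad P(1|0,z)=L(v(z)).$$

The function $g$ is strictly increasing and 1-Lipschitz, and $0\le g(v)\le\min\{\Delta,e^{v+\Delta}\}$.

The states are an off-season $o$, signals $i=1,\dots,m$ with $m=S-3$, and two demand levels $+$ and $-$. The chain moves in rounds:

1. From $o$ it moves to signal $i$ with probability $p_i$.
2. From $i$ it moves to $+$ with probability $f_i$, and to $-$ otherwise.
3. From $+$ or $-$ it returns to $o$.

Each of the three stages has stationary mass $1/3$. The chain is balanced if $p_i=1/m$ and $f_i\in[1/4,3/4]$ for all $i$.

Let $\kappa=\beta[g(1)-g(-1)]>0$. For $\alpha\in\{1/2,2\}$, set

$$b(o)=-N,\qquad b(\pm)=\pm1,\qquad b(i)=-\kappa\alpha-\beta g(-1).$$

### 4.2 The counterfactual

Since $v(o)\le\Delta-N$, we have $v(\pm)=\pm1+O(e^{-N})$ and $v(i)=\kappa(f_i-\alpha)+O(e^{-N})$. Hence, uniformly in $(p,f)$,

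$$3\theta=\sum_ip_iH(f_i)+O(e^{-N}),\qquad H(f)=L(\kappa(f-\alpha))+fL(1)+(1-f)L(-1). \tag{4}$$

On $[0,1]$ we have $0\le H\le2$ and $H'\ge L(1)-L(-1)$. When $\alpha=2$, also $H''>0$ on $[0,1]$.

A stationary trajectory can be generated from a uniform starting stage and $T$ independent rounds. The panel is therefore no more informative than $NT$ i.i.d. pairs of a signal and a demand level.

The lower bounds also hold if the researcher observes choices made under a factual regime of free entry. In that regime $u=0$, so choices carry no information about $F$ beyond the states. The counterfactual is then the introduction of an entry cost.

## 5 Conclusion

In logit bandit models with bounded switching costs and an unrestricted stationary exogenous chain, the worst-case price of $S$ states for an average counterfactual is $S/(N\log N)$. For balanced chains, the root-$N$ rate survives up to order $N/\log N$ states. To go beyond these limits, a researcher needs further information, such as a parametric law for the exogenous process.

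Our estimators show what is attainable and are not meant for direct use. The constants in Proposition 4 are not quantified and may grow very fast with $J$ and $\Delta$. Finding a practical estimator with the same rates remains open.

## A Appendix – Proofs of Propositions

### A.1 Proof of Proposition 4

An *environment* is a finite set of states with a transition matrix and a label $(k(z),\beta(z))\in\mathcal K\times[0,1]$ at each state. With $\beta(z)$ in place of $\beta$ in (2), $\Gamma$ is still a $\delta$-contraction.

A *functional* $\Phi$ assigns to every environment and state an element of a fixed finite-dimensional normed space. Let $\|\Phi\|_\infty$ be the supremum of its norm over all environments and states. A *term* is a functional $\mathbb E[\varphi(\ell(\xi_0),\dots,\ell(\xi_s))\mid\xi_0=z]$, given by one tree and one bounded function $\varphi$. For $r>1$, define

$$\|\Phi\|_r=\inf\sum_ir^{s_i}\|\varphi_i\|_\infty,$$

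where the infimum is over representations of $\Phi$ as a countable sum of terms. Call $\Phi$ *expandable* if $\|\Phi\|_r<\infty$ for some $r>1$.

This norm dominates $\|\cdot\|_\infty$ and is nondecreasing in $r$. Absolutely convergent series converge in it, so the functionals of finite norm form a Banach space. Joining two trees at their roots, and placing a new root above a tree, give respectively

$$\|\Phi\Psi\|_r\le\|\Phi\|_r\|\Psi\|_r,\qquad\|F\Phi\|_r\le r\|\Phi\|_r. \tag{5}$$

The first inequality also covers a matrix, with its operator norm, times a vector.

**LEMMA A.1.** *If $\Phi$ is expandable, then $\|\Phi\|_r\to\|\Phi\|_\infty$ as $r\downarrow1$.*

*Proof.* The argument compares sampling with and without replacement, as in Diaconis and Freedman (1980). The tail of a representation is small uniformly for $r$ near 1. We may therefore assume that $\Phi$ is a finite sum of terms, of sizes at most $s$.

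Let $\mathcal T$ be the complete $B$-ary tree of depth $s$, with $B\ge s$. A *placement* of tree $i$ is a map $\iota$ into $\mathcal T$ that sends root to root and children to children. For a labeling $\lambda$ of $\mathcal T$, define

$$\varphi^*(\lambda)=\sum_i\big(\text{average of }\varphi_i(\lambda\circ\iota)\text{ over injective placements }\iota\big).$$

Along an injective placement, the process on $\mathcal T$ has the law of the process on tree $i$. So $\Phi$ equals the single term given by $(\mathcal T,\varphi^*)$.

Now consider the environment whose states are the vertices of $\mathcal T$, with labels $\lambda$, uniform moves to children, and absorbing leaves. Averaging over *all* placements gives the value of $\Phi$ at the root of this environment. That value has norm at most $\|\Phi\|_\infty$.

A uniform placement is injective unless two siblings share an image, which has probability at most $s^2/B$. Thus

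$$\|\varphi^*\|_\infty\le\|\Phi\|_\infty+\frac{2s^2}B\sum_i\|\varphi_i\|_\infty .$$

Since $\|\Phi\|_r\le r^{|\mathcal T|}\|\varphi^*\|_\infty$, the result follows by letting $r\downarrow1$ and then $B\to\infty$. ∎

*Step 1: Euler iterates are expandable.* If a real functional $\Phi$ is expandable, so is $e^\Phi$, by (5). If also $0<c_1\le\Phi\le c_2$, Lemma A.1 gives $\|1-\Phi/c_2\|_r<1$ for $r$ near 1. Power series then show that $1/\Phi$ and $\log\Phi$ are expandable.

The row sums of $k$ lie in $[e^{-\Delta},e^\Delta]$. Hence, if $\bar u$ is an expandable $\mathcal U$-valued functional, so are $G(k,\bar u)$, $\Lambda(k,\bar u)$, $G'(k,\bar u)$ and $\Gamma\bar u$. In particular, every iterate $\Gamma^n0$ is expandable.

*Step 2: A uniform remainder bound.* We have $G_y(k,\bar u+h)-G_y(k,\bar u)=I_y-I_0$, where

$$I_y=\log\Big(1+\sum_a\Lambda_{ya}(k,\bar u)(e^{h_a}-1)\Big).$$

Suppose that $\|\Lambda_{ya}(k,\bar u)\|_r\le2$ for all $y,a$. The part of $I_y$ of degree at least two in $h$ is then majorized, with $t=\|h\|_r$, by the power series

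$$-\log\big(1-2(J+1)(e^t-1)\big)-2(J+1)t .$$

Its derivative vanishes at $t=0$. Put $\epsilon=(1-\delta)/4$. There is therefore $\rho>0$, depending only on $(J,\Delta)$, such that

$$\mathrm{Rem}(h)\equiv G(k,\bar u+h)-G(k,\bar u)-G'(k,\bar u)h$$

is $\epsilon$-Lipschitz in $\|\cdot\|_r$ on the ball $\|h\|_r\le\rho$. The radius does not depend on $\bar u$ or $r$.

*Step 3: The fixed point is expandable.* Choose $n$ with $\delta^n\Delta<\epsilon\rho$, and let $\bar u=\Gamma^n0$. Then $\|\Gamma\bar u-\bar u\|_\infty<\epsilon\rho$. By Lemma A.1, we can choose $r>1$ such that

$$\|\Gamma\bar u-\bar u\|_r\le\epsilon\rho,\qquad\|\Lambda_{ya}(k,\bar u)\|_r\le2,\qquad r\big(\|G'(k,\bar u)\|_r+\epsilon\big)\le1-\epsilon .$$

By (5), the map

$$h\mapsto\Gamma(\bar u+h)-\bar u=(\Gamma\bar u-\bar u)+\beta F\big(G'(k,\bar u)h+\mathrm{Rem}(h)\big)$$

is a $(1-\epsilon)$-contraction of the ball $\|h\|_r\le\rho$ into itself. Let $h$ be its fixed point. Then $\bar u+h$ solves (2) in every environment, so it equals $u$. Hence $u$ is expandable, and by Step 1 so is $\Lambda(k,u)$. ∎

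### A.2 Proof of Proposition 1(a)

**LEMMA A.2.** *For each odd $M\ge1$ there are weights $w(0),w(1),\dots$ with $w(0)=0$, $w(l)=1$ for $l\ge M$, and $|w|,|1-w|\le7^M$, such that $\bar w(\lambda)\equiv\mathbb E\,w(\mathrm{Poisson}(\lambda))$ satisfies*

$$0\le1-\bar w(\lambda)\le\min\{1,\,4/(M\lambda)\}\qquad\text{for all }\lambda>0 .$$

*Proof.* Let $\mathrm{Ch}_M$ be the Chebyshev polynomial of degree $M$. Define

$$Q(\lambda)=\frac2{M\lambda}\Big[1-\mathrm{Ch}_M\Big(1-\frac\lambda{2M}\Big)\Big]=\sum_{l<M}q_l\lambda^l,\qquad w(l)=1-l!\,q_l,$$

with $q_l=0$ for $l\ge M$. Then $q_0=1$ and $1-\bar w=e^{-\lambda}Q$.

On $[-1,1]$ we have $|\mathrm{Ch}_M|\le1$ and $|\mathrm{Ch}_M'|\le M^2$. This gives $0\le Q\le\min\{1,4/(M\lambda)\}$ for $\lambda\le4M$. For $\lambda>4M$, put $x=\lambda/(2M)-1>1$. The bracket equals

$$1+\mathrm{Ch}_M(x)\le(2x)^M\le(\lambda/M)^M\le e^\lambda,$$

so $0\le e^{-\lambda}Q\le2/(M\lambda)\le1$.

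Finally, the $q_l$ alternate in sign. Hence $l!|q_l|\le(4M)^l|q_l|\le Q(-4M)\le6^M$. ∎

**LEMMA A.3.** *Fix a tree of size $s$ and a known $\varphi:\mathcal Z^{s+1}\to[-1,1]$. Let $\xi_0\sim\mu$. There is a $[-1,1]$-valued estimator of $\mathbb E\varphi(\xi)$ whose root mean squared error is at most $C(s+1)^3[N^{-1/2}+S/(N\log N)]$, with $C$ absolute.*

*Proof.* By stationarity, every $\xi_j$ has law $\mu$, and we may discard the states with $\mu(z)=0$.

*Construction.* Use only the first transition of each trajectory. Let $n=N/(2(s+1))$. Take disjoint subsamples $0,\dots,s$ with independent Poisson$(n)$ sizes. If the sizes total more than $N$, report zero. This has probability at most $2/N$ and adds at most $2/N$ to the mean squared error. We may therefore analyze the estimator as if the supply of observations were unlimited.

Let $\hat\mu(z)$ be the number of transitions from $z$ in subsample 0, divided by $n$. If subsample $j\ge1$ has $K$ transitions from $z$, let $\hat F_j(z,\cdot)$ be $w(K)$ times the empirical distribution of their destinations, and zero if $K=0$. Here $K$ is Poisson with mean $\lambda=n\mu(z)$, and distinct rows and subsamples are independent. Define

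$$\hat\varphi=\sum_{\mathbf z\in\mathcal Z^{s+1}}\varphi(\mathbf z)\prod_{j=0}^sX_j(\mathbf z),\qquad X_0=\hat\mu(z_0),\quad X_j=\hat F_j(z_{j^-},z_j).$$

We report $\hat\varphi$ truncated to $[-1,1]$, which can only reduce the error.

*Bias.* We have $\mathbb E\hat F_j(z,x)=\bar w(n\mu(z))F(z,x)$. By Lemma A.2,

$$|\mathbb E\hat\varphi-\mathbb E\varphi(\xi)|\le s\sum_z\mu(z)[1-\bar w(n\mu(z))]\le\frac{4sS}{nM}. \tag{6}$$

*Variance.* Within one row,

$$\mathbb E[\hat F_j(z,x)\hat F_j(z,x')]=\mathbb E\Big[\frac{w(K)^2}K\Big]F(z,x)1\{x=x'\}+\mathbb E\Big[w(K)^2\Big(1-\frac1K\Big)\Big]F(z,x)F(z,x'),$$

where $K=0$ contributes zero. Put $B(z)=1$ if $M=1$, and $B(z)=1+M\,49^M\Pr(K\le M)$ otherwise. The Poisson law satisfies

$$\lambda\,\mathbb E[K^{-1};K\ge1]\le2,\qquad\lambda\Pr(K<M)\le M\Pr(K\le M).$$

Together with $\mathrm{Var}\,w(K)\le\mathbb E(1-w(K))^2$, these give

$$\mathbb E\,w(K)^2\le B(z),\qquad2\,\mathbb E[w(K)^2/K]+\mathrm{Var}\,w(K)\le5B(z)/\lambda .$$

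Consequently there are couplings $\Pi_{zz'}$ and $\Pi^*_{zz'}$ of $F(z,\cdot)$ and $F(z',\cdot)$ such that

$$\begin{aligned}|\mathbb E[\hat F_j(z,x)\hat F_j(z',x')]|&\le B(z)\,\Pi_{zz'}(x,x'),\\ |\mathrm{Cov}(\hat F_j(z,x),\hat F_j(z',x'))|&\le1\{z=z'\}\,\frac{5B(z)}{n\mu(z)}\,\Pi^*_{zz'}(x,x').\end{aligned} \tag{7}$$

Write $X_j'=X_j(\mathbf z')$. Independence of the subsamples and telescoping give

$$\mathrm{Var}\,\hat\varphi=\sum_{t=0}^s\sum_{\mathbf z,\mathbf z'}\varphi(\mathbf z)\varphi(\mathbf z')\Big[\prod_{j<t}\mathbb EX_j\,\mathbb EX_j'\Big]\mathrm{Cov}(X_t,X_t')\prod_{j>t}\mathbb E[X_jX_j'] .$$

For $t\ge1$, take absolute values, and apply (7) and $0\le\mathbb E\hat F_j\le F$. Sum out $z_s',\dots,z_t'$ in that order, which replaces each coupling by its first marginal. Then sum out the remaining primed variables. This turns $1\{z'_{t^-}=z_{t^-}\}$ into $\mu(z_{t^-})$, which cancels the factor $1/\mu$ in (7).

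For $t=0$, argue in the same way with $\mathrm{Cov}(X_0,X_0')=1\{z_0=z_0'\}\mu(z_0)/n$. Since $B\ge1$, we obtain

$$\mathrm{Var}\,\hat\varphi\le\frac{5(s+1)}n\,\mathbb E\prod_{j=1}^sB(\xi_{j^-}).$$

The expectation is 1 if $M=1$. Otherwise, expand the product and keep one factor $\Pr(K\le M)$ in each nonconstant term. Since $1+M\,49^M\le100^M$ and $\lambda\Pr(K\le M)\le M+1$, the expectation is at most $1+100^{Ms}s(M+1)S/n$.

*Choice of $M$.* Take the largest odd $M$ with $100^{M(s+1)}\le N^{1/4}$, or $M=1$ if there is none. Then $c\log N/(s+1)\le M\le C\log N$. By (6), the bias is at most $C(s+1)^3S/(N\log N)$. The variance is at most

$$C(s+1)^4\big[N^{-1}+SN^{-7/4}\log N\big].$$

The lemma follows because $N^{-1}+S^2/(N\log N)^2\ge2SN^{-3/2}/\log N$. ∎

Average (3) under $\mu$. Apply Lemma A.3 to each term after scaling by $\|\varphi_i\|_\infty$, and add the estimators. Minkowski's inequality and $\sum_i(s_i+1)^3\|\varphi_i\|_\infty<\infty$ complete the proof. ∎

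### A.3 Proof of Proposition 2(a)

Let $A=\sum_ir^{s_i}\|\varphi_i\|_\infty$. An *ideal run* selects tree $i$ with probability $\|\varphi_i\|_\infty/A$, draws $\xi_0\sim\mu$, grows the tree, and returns $A\varphi_i/\|\varphi_i\|_\infty$ evaluated at its labels. With the remaining probability it returns zero. Its output has mean $\theta$ and is bounded by $A$. The number $\tau$ of transitions it requests satisfies $\mathbb Er^\tau\le2$.

Put $t=\frac12\log r$ and $c=(1-e^{-t})/16$. We may assume $N\ge1/c$, by enlarging $C$. Make $n=\lceil cN\rceil\le2cN$ runs in sequence, rooted at the initial states of $n$ agents. Serve each request at $z$ with an unused first transition of one of the other $N-n$ agents who start at $z$. Let $K_z$ be the number of these agents. If none is left, the run *fails* and returns zero. The estimator is the average output.

For the analysis, complete each failed run with auxiliary independent draws from $F$. Given the counts $(K_z)$ and the past, every request at $z$ receives a fresh draw from $F(z,\cdot)$. The completed runs are therefore i.i.d. ideal runs, independent of the counts. Let $U_z$ be their total number of requests at $z$. At most $\sum_z(U_z-K_z)_+$ runs fail.

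Let $\tau_z\le\tau$ count the requests of one run at $z$. Given the tree, its mean is $\tau\mu(z)$. Hence

$$\mathbb Ee^{t\tau_z}-1\le\mathbb E[t\tau_ze^{t\tau}]=\mu(z)\,\mathbb E[t\tau e^{t\tau}]\le2\mu(z).$$

Since $K_z$ is Binomial$(N-n,\mu(z))$ and $n\le N/2$,

$$t\,\mathbb E(U_z-K_z)_+\le\mathbb Ee^{t(U_z-K_z)}\le\exp\{[2n-16c(N-n)]\mu(z)\}\le e^{-4cN\mu(z)} .$$

For a balanced chain with $S\le cN/\log N$, the right side is at most $N^{-4/3}$. So the expected number of failures is at most $N^{-1/3}/t$.

The fraction of failed runs lies in $[0,1]$, so its second moment is at most its mean, which is $O(N^{-4/3})$. The estimator differs from the average of the completed runs by at most $A$ times this fraction. That average has mean $\theta$ and variance at most $A^2/n$. ∎

### A.4 Proof of Proposition 1(b)

We use the standard two-prior argument (Tsybakov, 2009, Section 2.7.4). Suppose two priors induce laws of the data within total variation distance $1/2$. Suppose also that $\theta\ge\theta_0+\epsilon$ with probability at least $7/8$ under one, and $\theta\le\theta_0-\epsilon$ with probability at least $7/8$ under the other. Then every estimator errs by at least $\epsilon$ with probability at least $1/8$ at some parameter. Its worst-case risk is at least $\epsilon/3$.

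Take the model of Section 4 with $\alpha=2$. First compare $f_i\equiv1/2$ with $f_i\equiv1/2+c/\sqrt{NT}$, for small $c$ and a common $p$. By (4), this gives a lower bound of order $N^{-1/2}$. It remains to treat $S\ge\sqrt N\log N$.

*Step 1: An approximation bound.* For $t\ge0$, let

$$\psi(t)=(1+t)\big[H(1/(1+t))-H(0)\big].$$

This function is strictly convex, and $|\psi(t)|\le2(1+t)$. So $\chi(t)=[\psi(t)-\psi(0)]/t$ satisfies $|\chi|\le6$ on $[1,\infty)$, and $\eta\equiv[\chi(2)-\chi(1)]/18$ lies in $(0,1)$. Put $D=2+6/\eta$.

We claim that, for every $d\ge1$, no polynomial $Q$ of degree at most $d$ satisfies $|\psi-Q|\le\eta(1+t)$ on $[0,Dd^2]$. Otherwise the polynomial $[Q(t)-Q(0)]/t$ is within $3\eta$ of $\chi$ on $[1,Dd^2]$, and is thus bounded by 9 there. By Markov's inequality for polynomials, its derivative is at most $18d^2/(Dd^2-1)\le36/D$ in absolute value. Then $18\eta\le6\eta+36/D\le12\eta$, a contradiction.

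By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma_+-\sigma_-$ on $[0,Dd^2]$ that annihilates polynomials of degree at most $d$ and satisfies

$$\int(1+t)\,d|\sigma|=1,\qquad\int\psi\,d\sigma\ge\eta .$$

In particular, $\int(1+t)\,d\sigma_\pm=1/2$.

*Step 2: Priors.* Let $d=\lceil2\log N\rceil$, $h=1/(40Dd)$ and $n=2NT$. Under prior $\pm$, draw $t$ from the subprobability $\sigma_\pm$ and set $(X,Y)=(h,ht)$. With the remaining probability set $(X,Y)=(0,0)$. Then $X+Y\le d/20$ and $\mathbb E(X+Y)=h/2$. All moments of total degree at most $d$ agree under the two priors.

Give independent copies $(X_i,Y_i)$ to $m'=\min\{m-1,\lfloor n/h\rfloor\}$ signals. Give $(0,n)$ to one further signal and $(0,0)$ to the rest. Set

$$W=\sum_i(X_i+Y_i)\ge n,\qquad p_i=\frac{X_i+Y_i}W,\qquad f_i=\frac{X_i}{X_i+Y_i},$$

with $0/0=0$.

*Step 3: The priors cannot be distinguished.* Suppose we observe independent Poisson counts with means $X_i$ and $Y_i$. In random order, these form a Poisson$(W)$ number of i.i.d. rounds. They can therefore generate the panel, except with probability $o(1)$.

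For one signal, expand each probability $e^{-X-Y}X^jY^l/(j!\,l!)$ in powers of $(X,Y)$. Terms of degree at most $d$ have equal means under the two priors. The absolute values of the terms of degree $q$, summed over $(j,l)$, total $(2(X+Y))^q/q!$. The total variation distance for one signal is thus at most

$$\sum_{q>d}\frac{(d/10)^q}{q!}\le10^{-d}e^d\le e^{-d}.$$

Over all signals it is at most $m'e^{-d}=o(1)$.

*Step 4: The counterfactuals are separated.* By (4), $3\theta=H(0)+U/W+O(e^{-N})$, where

$$U=\sum_i(X_i+Y_i)[H(f_i)-H(0)].$$

The means of $U$ under the two priors differ by at least $\eta m'h$. The mean of $W$ is the same under both and lies in $[n,2n]$. The variances of $U$ and $W$ are at most $m'$. Since $|U|\le2W$,

$$\Big|\frac UW-\frac{\mathbb EU}{\mathbb EW}\Big|\le\frac{|U-\mathbb EU|+2|W-\mathbb EW|}n=O_p\Big(\frac{\sqrt{m'}}n\Big).$$

The two centers differ by at least $\eta m'h/(2n)$. This dominates the fluctuations, because $m'\ge\sqrt N$ for large $N$. It is of order $\min\{1,S/(N\log N)\}$, as required. ∎

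### A.5 Proof of Proposition 2(b)

Take $\alpha=1/2$, $p_i=1/m$ and $f_i=1/2+x_i/4$ with $x_i\in[-1,1]$. These chains are balanced.

Let $d\ge3$ be odd, and consider the nodes $t_j=\cos(j\arccos(-1)/d)$ for $j=0,\dots,d$. They come in pairs $\pm t_j$. The divided difference of order $d$ at these nodes annihilates polynomials of lower degree. Its coefficients are $(-1)^j2^{d-1}/d$, halved at the two endpoints. It therefore equals integration against $2^{d-2}(\nu_+-\nu_-)$, where $\nu_\pm$ are probability measures with equal moments up to degree $d-1$.

The partial fraction expansion of the logistic function is

$$L(\kappa x/4)=\frac12+\frac4\kappa\sum_{l\ge0}\Big(\frac1{x-\mathrm i\zeta_l}+\frac1{x+\mathrm i\zeta_l}\Big),\qquad\zeta_l=(2l+1)\zeta_0,$$

where $\zeta_0>0$ depends only on $\kappa$. The divided difference of $1/(x-\zeta)$ is $-1/\prod_j(\zeta-t_j)$. At $\zeta=\pm\mathrm i\zeta_l$, the product equals $\prod_{t_j>0}(-\zeta_l^2-t_j^2)$. All contributions therefore have the same sign.

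Keeping only $l=0$, the divided difference of $L(\kappa x/4)$ has absolute value at least $(8/\kappa)(1+\zeta_0^2)^{-(d+1)/2}$. The affine part of $H$ contributes nothing. So there is $D_1>1$, depending only on $\kappa$, such that

$$\Big|\int H(1/2+x/4)\,d(\nu_+-\nu_-)\Big|\ge D_1^{-d}.$$

Let $d$ be the largest odd integer with $D_1^d\le N^{\gamma/2}$. For large $N$, $d-1\ge c_1\log N$ with $c_1>0$. Draw the $x_i$ i.i.d. from $\nu_+$ or from $\nu_-$. By (4), the means of $3\theta$ under the two priors differ by at least $N^{-\gamma/2}-O(e^{-N})$. Its fluctuations are $O_p(m^{-1/2})+O(e^{-N})$, which is of smaller order.

The signals in $NT$ rounds have the same law under both priors. Given the signals, so do the demand levels, unless some signal occurs at least $d$ times. That event has probability at most

$$\binom{NT}d\,m^{-(d-1)}\le NT\Big(\frac{eNT}{(d-1)m}\Big)^{d-1}.$$

Choose $C'$ so large that $S\ge C'N/\log N$ makes the ratio in parentheses at most $e^{-2/c_1}$. The bound is then at most $T/N$. The two-prior argument gives $R^b\ge cN^{-\gamma/2}\ge N^{-\gamma}$ for large $N$. ∎

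### A.6 Proof of Proposition 3

Take $\alpha=2$, $p_i=1/m$ and $f_i=1/2$. Let $n_i$ count the observed transitions from signal $i$, and let $\tilde f_i$ be the share of them that go to $+$.

Transitions from both $+$ and $-$ are observed, except with probability at most $2(5/6)^N$. When they are, the calculation of Section 4.2 applies to $\tilde F$, however the empty rows are filled. It gives

$$\tilde\theta=\sum_{i:\,n_i\ge1}\frac{n_i}{N(T-1)}L(\kappa(\tilde f_i-2))+\tilde\mu(+)L(1)+\tilde\mu(-)L(-1)+O(e^{-N}).$$

Demand levels are independent of the signals and of the starting stages. Given $n_i\ge1$, the share $\tilde f_i$ therefore has mean $1/2$ and variance $1/(4n_i)$. The function $f\mapsto L(\kappa(f-2))$ is strongly convex on $[0,1]$, so

$$\mathbb E[L(\kappa(\tilde f_i-2))\mid n_i]\ge L(-3\kappa/2)+c/n_i .$$

Since $\mathbb E\tilde\mu=\mu$,

$$\mathbb E\tilde\theta-\theta\ge\frac{c\,\mathbb E\#\{i:n_i\ge1\}}{N(T-1)}-O\big((5/6)^N\big).$$

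Counting initial states alone, the expected number of observed signals is at least $m[1-(1-1/(3m))^N]\ge c'\min\{m,N\}$. ∎
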